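# Minimax Tail Risk in Finite Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with random losses were proposed as a way to make extreme damage unlikely under a persistent attack, with moments serving as a proxy for the tail. This work studies the tail probability itself. We consider zero-sum stochastic games with finitely many states and actions, bounded random vector losses and an observed history.

Without any ergodicity assumption, we prove that the value of every continuous function of the rescaled loss trajectory converges as the horizon $T$ grows, both in expectation and on the large deviation scale. Hence the minimax probability of reaching a damage threshold has a limit and an exponential decay rate, for all but countably many thresholds.

If the growth rates of the exponential moments do not depend on the initial state, the decay rate for total loss is their Legendre transform, with at most one exceptional threshold. Stationary defenses approach this rate. For repeated matrix games at regular thresholds, we determine the probability up to constant factors. It is $T^{-\alpha}e^{-TI}$, with an explicit $\alpha$ that need not be the classical $1/2$. In a $2\times2$ example, $\alpha=69/110$.

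## 1 Introduction

A persistent attacker acts over many rounds, adapts to earlier results, and changes the state of the system under attack. A risk manager wants to know how likely it is that the accumulated damage exceeds what the organization can bear. Without an opponent, large deviation theory answers this question. For expected damage against an opponent, the theory of stochastic games does. Here we need both, since the law whose tail we want to estimate is chosen by two players who fight over that very tail.

### 1.1 Related Work

Rass, König and Schauer [1] model the defense against persistent threats by a matrix of loss distributions. They compare distributions by their high moments, read as a hyperreal number, in order to minimize the chance of large damage. Games with a changing state are left to future work. Bürgin, Epperlein and Wirth [2] showed that the resulting tail order need not admit equilibria. The interpretation of the hyperreal equilibria is left open in [3].

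For finite stochastic games [4], Bewley and Kohlberg [5] proved that the value of the expected average loss converges. Bolte, Gaubert and Vigeral [6] extended this to operators definable in an o-minimal structure, which covers the growth rate of exponential moments. Both results concern *linear* functions of the total loss, for which dynamic programming runs in finite dimension. Convergence can fail with compact action sets [7] or hidden states [8]. For a nonlinear criterion in a game with one state, Vieille [9] obtained a limit through a differential game. His result is on the scale of the law of large numbers.

Without players, tail estimates are given by the theorems of Cramér and Mogulskii (see [10]) and of Bahadur and Rao [11]. For a single controller, the duality between tail probabilities and exponential criteria appears in work such as [12]. Nonclassical polynomial exponents are known for the return probabilities of controlled martingales [13].

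Our proofs use several established ideas: doubling of variables [14], convergence of monotone schemes [15], perturbed test functions and resolvents [16, 17], Hopf's formula [18], and o-minimality as applied in [6].

### 1.2 Our Contribution

We address the following question.

> **How small can a defender make the probability of extreme accumulated damage against an adaptive attacker, and what do moments reveal about it?**

For finite games with bounded losses and an observed history, we give three answers.

1. **The limits exist** (Theorem 1). We extend the convergence results of [5, 6] for such games from linear criteria to all continuous functions of the loss trajectory. Tail probabilities and their exponents then converge outside a countable set of thresholds. No assumption is made on the transitions.
2. **Moment games give the exponent if their growth rates are independent of the state** (Theorem 2). This Cramér theorem needs no convexity of the growth rate. It covers the repeated matrix games of [1], where the defender needs no observations to approach the optimal exponent.
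3. **Competition changes the polynomial factor** (Theorem 3). For one state and regular thresholds, the Bahadur–Rao exponent $1/2$ is replaced by an explicit quantity that depends on the game and the threshold.

To our knowledge, all three results are new. The main obstacle in Theorem 1 is that different states can have different long-run behavior, so no single averaged equation describes the limit. We overcome it by testing all states simultaneously against a discounted solution of the moment game (Lemma 5).

### 1.3 Organization of the paper

Section 2 fixes the model, and Section 3 introduces an example. Sections 4 and 5 state the theorems, which Section 6 applies to the example. Section 7 discusses the assumptions, and Section 8 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The defender chooses rows and minimizes, so $\operatorname{val}\mathbf A=\min_{\mathbf p}\max_{\mathbf q}\mathbf p^\top\mathbf A\mathbf q$.

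### 2.1 Stochastic Games with Random Losses

A *game* has a finite state set $\Omega$ and finite action sets $AS_1,AS_2$. In state $s$, the players simultaneously choose $i\in AS_1$ and $j\in AS_2$. The next state $s'$ and a loss $L\in\mathbb R^d$ are then drawn from a joint law depending only on $(s,i,j)$, with expectation $\mathbb E_{sij}$. The laws are arbitrary, except that $|L|\le b$ for some $b>0$. Both players observe the past and may randomize. The coordinates of $L$ can represent different security goals.

Let $S_n$ be the total loss and $s_n$ the state after $n$ rounds. The *rescaled trajectory* $Z^T:[0,1]\to\mathbb R^d$ interpolates the points $Z^T(n/T)=S_n/T$ linearly. It lies in the set $\mathcal P$ of $b$-Lipschitz paths starting at $0$, which is compact in the uniform norm.

For a bounded Borel function $Y$ of finitely many rounds, $\operatorname{Val}_s[Y]$ denotes the minimax value of $\mathbb E Y$ from state $s$. It exists by backward induction. It is monotone in $Y$, and $\operatorname{Val}_s[aY+c]=a\operatorname{Val}_s[Y]+c$ for $a\ge0$. In particular,

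$$
\operatorname{Val}_s[f(s_n,z+S_n)]=\Phi^nf(s,z),\qquad 
\Phi f(s,z)=\operatorname{val}\big(\mathbb E_{sij}f(s',z+L)\big)_{i,j}. \tag{1}
$$

### 2.2 Moment Games

For $\theta\in\mathbb R^d$, the *moment growth rate* is

$$
\chi_s(\theta)=\lim_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[e^{\theta\cdot S_T}\big].
$$

This limit exists by [6], and also by Theorem 1 below.

A *repeated matrix game* is a game with one state and $d=1$. It is given by losses $L_{ij}$ with laws $F_{ij}$. By (1), its growth rate is

$$
H(\theta)=\log\operatorname{val}\mathbf M(\theta),\qquad \mathbf M(\theta)=\big(\mathbb E e^{\theta L_{ij}}\big)_{i,j}.
$$

For integer $k$, the matrix $\mathbf M(k)$ contains the $k$-th moments of $e^{L_{ij}}$. On this loss scale, $(\operatorname{val}\mathbf M(k))_k$ represents the hyperreal saddle-point value of [1, 3].

### 2.3 Two Known Results

**Fact A** (Wilkie's theorem and the monotonicity theorem [19]). Suppose a bounded function $(0,\infty)\to\mathbb R$ is first-order definable from $+,\cdot,<,\exp$ and real constants. Then it has a limit at infinity.

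**Fact B** (see [20]). Suppose a positive matrix has a unique equilibrium $(\mathbf p,\mathbf q)$. Then the supports determine a nonsingular square submatrix, and unused actions are strictly worse. Consequently, near this matrix the equilibrium stays unique, it and the value are analytic, and the gradient of the value is $(p_iq_j)_{i,j}$.

## 3 A Running Example

Each day, a defender runs a service on one of two machines, and an attacker strikes one of them. A hit costs $1$ on the first machine and $2$ on the second. A miss costs nothing:

$$
(L_{ij})=\begin{pmatrix}1&0\\0&2\end{pmatrix}.
$$

The minimax defense for expected loss is $(2/3,1/3)$, with value $2/3$. The minimax defense in the tail order of [1] is $(1,0)$, since any other mixture exposes the defender to the loss $2$.

Suppose that the organization fails if its loss over $T$ days reaches $13T/14$. Section 6 shows that neither defense gives the best decay of the failure probability.

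## 4 Tail Risk in General Games

**Theorem 1 (Limit Theorem).** *Consider any game as in Section 2.1, a state $s$, and a continuous function $G:\mathcal P\to\mathbb R$.*

*(a) Both of the following limits exist:*

$$
\lim_{T\to\infty}\operatorname{Val}_s\big[G(Z^T)\big],\qquad
\lim_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[e^{TG(Z^T)}\big].
$$

*(b) Let $P_T(x)=\operatorname{Val}_s[\mathbf 1\{G(Z^T)\ge x\}]$. For all but countably many $x$, the sequence $P_T(x)$ converges in $[0,1]$, and $\frac1T\log P_T(x)$ converges in $[-\infty,0]$.*

The proof is in Appendix A. For $d=1$, the choice $G(Z)=Z(1)$ gives the probability of a large total loss. The choice $G(Z)=\max_t(Z(t)-ct)$ gives the probability of exhausting a reserve $xT$ that is replenished by $c$ per round.

Irreversible transitions are allowed. For example, the states may be the nodes of an attack graph, some of which represent a permanent compromise.

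## 5 Optimal Defenses from Moment Games

### 5.1 The Exponent

Let $D\subseteq\mathbb R^d$ be a nonempty closed convex set of unacceptable average losses. Put

$$
m(\theta)=\inf_{y\in D}\theta\cdot y,\qquad \Theta=\{\theta:m(\theta)>-\infty\}.
$$

A defense is *stationary* if its mixed action depends only on the current state.

**Theorem 2.** *Suppose that $\chi_s(\theta)=H(\theta)$ is independent of $s$ for each $\theta\in\Theta$. Let $I(D)=\sup_{\theta\in\Theta}(m(\theta)-H(\theta))$. Then, for every $s$ and $\delta>0$,*

$$
\limsup_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[\mathbf 1\{S_T/T\in D\}\big]\le -I(D)\le
\liminf_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[\mathbf 1\{\operatorname{dist}(S_T/T,D)\le\delta\}\big].
$$

*Every decay rate smaller than $I(D)$ is guaranteed, for the event $S_T/T\in D$, by some stationary defense.*

*In particular, let $d=1$ and let the assumption hold for $\theta\ge0$. Then for every $x$, with at most one exception,*

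$$
\lim_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[\mathbf 1\{S_T\ge Tx\}\big]=-I(x),\qquad I(x)=\sup_{\theta\ge0}\big(\theta x-H(\theta)\big). \tag{2}
$$

The proof is in Appendix B. The assumption always holds with one state. It also holds if, from any state, the attacker can force a visit to any prescribed state within $N$ rounds with probability at least $\pi>0$. Indeed, for $T\ge N$ and all $s,s'$ we then have

$$
\operatorname{Val}_s[e^{\theta\cdot S_T}]\ge\pi e^{-2Nb|\theta|}\operatorname{Val}_{s'}[e^{\theta\cdot S_T}].
$$

In a repeated matrix game, fix $\theta\ge 0$ and let the defender draw each action independently from an optimal mixture for $\mathbf M(\theta)$. Then $e^{\theta S_n-nH(\theta)}$ is a supermartingale, so against every attacker

$$
\Pr(S_T\ge Tx)\le e^{-T(\theta x-H(\theta))}. \tag{3}
$$

This defense observes nothing. The substance of Theorem 2 is the converse: outside the one exceptional threshold, a defender who observes everything cannot obtain a better exponent than the best one in (3).

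### 5.2 The Polynomial Factor

Consider a repeated matrix game, and let $x_{\max}=\min_i\max_j\operatorname{ess\,sup}L_{ij}$. The defender can rule out any average loss above $x_{\max}$.

**Definition (Regular threshold).** A threshold $x<x_{\max}$ is *regular* if:

- $\theta x-H(\theta)$ has a unique maximizer $\theta_0$ on $[0,\infty)$, and $\theta_0>0$;
- $\mathbf M(\theta_0)$ has a unique equilibrium, so that $H$ is analytic near $\theta_0$;
- $H''(\theta_0)>0$.

For $\theta$ near $\theta_0$, let $(\mathbf p,\mathbf q)$ be the equilibrium of $\mathbf M(\theta)$. Define the *tilted loss distribution*

$$
Q_\theta(d\ell)=e^{\theta\ell-H(\theta)}\sum_{i,j}p_iq_jF_{ij}(d\ell).
$$

By Fact B, its mean is $H'(\theta)$. Its variance need not be $H''(\theta)$, because the equilibrium moves with $\theta$.

**Theorem 3.** *Let $x$ be a regular threshold of a repeated matrix game, and put*

$$
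\alpha=\frac{\operatorname{Var}(Q_{\theta_0})}{2H''(\theta_0)}.
$$

*There are constants $0<c\le C<\infty$ such that, for all sufficiently large $T$,*

$$
c\,T^{-\alpha}e^{-TI(x)}\le\operatorname{Val}\big[\mathbf 1\{S_T\ge Tx\}\big]\le C\,T^{-\alpha}e^{-TI(x)}.
$$

The proof is in Appendix C. If each player has only one action, the variance equals $H''$, and we recover the exponent $1/2$ of [11].

## 6 Example Application

In the running example, put $y=e^\theta>1$. The moment game has the unique equilibrium $\mathbf p=\mathbf q=\big(\frac{y+1}{y+2},\frac1{y+2}\big)$, and

$$
H(\theta)=\log\frac{y^2+y+1}{y+2},\qquad H'(\theta)=1-\frac{3-(y-1)^2}{(y+1)^3+1}.
$$

As $y$ runs from $1$ to $1+\sqrt3$, the derivative $H'$ increases from $2/3$ to $1$, with $H''>0$. Afterwards $H'$ exceeds $1$ and tends back to $1$. Thus $H$ is not convex, and every $x\in(2/3,1)$ is regular.

The law $Q_\theta$ puts weights proportional to $2(y+1)$, $y(y+1)^2$ and $y^2$ on the losses $0,1,2$. The threshold $x=13/14$ corresponds to $y=2$. There the variance is $69/196$ and $H''=55/196$. By Theorem 3, the minimax failure probability is of exact order

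$$
T^{-69/110}\left(\tfrac74\cdot2^{-13/14}\right)^T.
$$

The three candidate defenses compare as follows.

| Criterion | Defense | Worst-case decay rate |
|---|---|---|
| Tail order of one round | $(1,0)$ | $0$ |
| Expected loss | $(2/3,1/3)$ | less than $0.037$ |
| Moment game with $\theta=\log2$ | $(3/4,1/4)$ | $0.0840\ldots$ (optimal) |

For the first row, the attacker always strikes machine 1. For the second, the attacker always strikes machine 2, and Cramér's theorem applies.

Finally, $\alpha\to1/2$ as $x\downarrow2/3$. By continuity, this one game exhibits every exponent $\alpha\in(1/2,69/110]$.

## 7 Discussion

> **Should the defender use moments of infinite order?**

Not for the accumulated loss in a repeated matrix game. For $x<x_{\max}$, the supremum in (2) is attained at a finite order, by inequality (9) below. In the example, the equilibria tend to $(1,0)$ as $\theta\to\infty$, and the attacker can make this defense fail with certainty.

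> **Are exceptional thresholds unavoidable?**

Yes. Let two states alternate deterministically, with losses $0$ and $1$, so that $S_T=\lfloor T/2\rfloor$. The probability of $S_T\ge T/2$ alternates between $0$ and $1$.

> **Do the moment growth rates at the initial state always determine the tail?**

No. Give the defender one action. Let one attack cost $1/2$, and let another cost $1$ with probability $1/4$ and $0$ otherwise. Compare the game in which the attacker chooses anew in each round with the game in which the first choice is binding. Both have the initial growth rate $\max\{\theta/2,\log((3+e^\theta)/4)\}$.

In the first game, (2) gives a decay rate that tends to $0$ as $x\downarrow1/2$. In the second, the rate for $x\in(1/2,1)$ is the Bernoulli$(1/4)$ rate, which stays away from $0$. So the assumption of Theorem 2 cannot be dropped.

> **What may be hidden from the defender?**

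The attacker's actions may be hidden throughout, since backward induction uses only states and losses. The stationary defenses in Theorem 2 use only the state. Hidden states are not covered, and there even the expected average loss can fail to have a limit value [8].

## 8 Conclusion

In finite stochastic games with bounded losses and an observed history, minimax tail probabilities have asymptotic decay rates outside a countable set of thresholds. When the moment growth rates do not depend on the state, moment games supply both the rate for total loss and a stationary defense. For repeated matrix games at regular thresholds, they also give the exact polynomial correction. We do not obtain a rate of convergence in Theorem 1, nor a closed formula for its limits in general.

## Appendix A: Proof of the Limit Theorem 1

We treat both limits at once. Let $\mathcal B$ be either the operator $w\mapsto\Phi w$ or the operator $w\mapsto\log\Phi e^w$. In both cases, $\mathcal B$ is monotone and commutes with adding constants and with translations in $z$. Moreover,

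$$
\mathcal Bw(s,z)-\mathcal B\tilde w(s,z)\le\sup_{s',\,|\ell|\le b}(w-\tilde w)(s',z+\ell). \tag{4}
$$

For $y\in\mathbb R^\Omega$, the operator $\mathcal B$ sends the function $y_s+\theta\cdot z$ to $\Psi_\theta(y)_s+\theta\cdot z$. Here, respectively,

$$
\Psi_\theta(y)_s=\operatorname{val}\big(\mathbb E_{sij}[\theta\cdot L+y_{s'}]\big)\quad\text{or}\quad
\Psi_\theta(y)_s=\log\operatorname{val}\big(\mathbb E_{sij}e^{\theta\cdot L+y_{s'}}\big).
$$

The map $\Psi_\theta$ is monotone and commutes with adding constants, so it is nonexpansive. Also $\Psi_0(0)=0$ and $\|\Psi_\theta(y)-\Psi_{\theta'}(y)\|\le b|\theta-\theta'|$.

**Lemma 4.** *For $\theta\in\mathbb R^d$, $c\in\mathbb R^\Omega$ and real $\lambda,T>0$, there is a unique $r^T\in\mathbb R^\Omega$ with*

$$
\Psi_\theta(Tr^T)-Tr^T=\frac{r^T-c}{\lambda}. \tag{5}
$$

*The limit $r(\theta,c,\lambda)=\lim_{T\to\infty}r^T$ exists and satisfies*

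$$
\|r(\theta,c,\lambda)\|\le\|c\|+\lambda b|\theta|,\qquad 
\|r(\theta,c,\lambda)-r(\theta',c,\lambda)\|\le\lambda b|\theta-\theta'|.
$$

*Proof.* Equation (5) says that $Tr^T$ is a fixed point of the contraction

$$
y\mapsto\frac{\lambda T\,\Psi_\theta(y)+Tc}{1+\lambda T}.
$$

This gives existence and uniqueness.

At a largest coordinate of $r^T$, the left side of (5) is at most $b|\theta|$. At a smallest coordinate, it is at least $-b|\theta|$. This gives the first bound for $r^T$.

Now subtract the equations for $\theta$ and $\theta'$, at a coordinate where the difference of their solutions is largest. The difference of the left sides is at most $b|\theta-\theta'|$. By symmetry, the second bound holds for each $T$.

For fixed $\theta$, the map $\Psi_\theta$ involves the loss distributions only through finitely many real constants. It is built from these using arithmetic, $\exp$, $\log$ and the semialgebraic function $\operatorname{val}$. Hence the coordinates of $T\mapsto r^T$ are bounded and definable. They converge by Fact A. ∎

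Define

$$
\mathcal H_s(\theta,c)=\liminf_{\lambda\downarrow0}\frac{r_s(\theta,c,\lambda)-c_s}{\lambda}\in[-\infty,\infty].
$$

Adding a common constant to all coordinates of $c$ does not change $\mathcal H$. Lemma 4 gives

$$
\mathcal H_s(\theta',c)\le\mathcal H_s(\theta,c)+b|\theta-\theta'|. \tag{6}
$$

Write $X=(t,z)\in[0,\infty)\times\mathbb R^d$, and let $\nabla$ be the gradient in $z$.

**Definition.** A function $u(X,s)$, Lipschitz in $X$, is a *subsolution* if the following holds. Let $X_0$ have positive time coordinate, let $c\in\mathbb R^\Omega$, and let $\varphi$ be $C^2$ with $\varphi(X_0)=0$. Suppose that

$$
u(X,s)\le c_s+\varphi(X)\quad\text{for all $s$ and all $X$ near $X_0$},\qquad u(X_0,s_0)=c_{s_0}. \tag{7}
$$

Then $\partial_t\varphi(X_0)\le\mathcal H_{s_0}(\nabla\varphi(X_0),c)$. A *supersolution* is defined by reversing both inequalities.

Call a sequence of functions $w^T(s,z)$, $T\in\mathbb N$, *admissible* if, for some constant $\Lambda$:

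- each $w^T$ is $\Lambda$-Lipschitz in $z$;
- $|\mathcal Bw^T-w^T|\le\Lambda$ everywhere;
- $w^T(s,Tz)/T$ converges for all $s,z$.

For such a sequence, put $u_T((n/T,z),s)=\frac1T\mathcal B^nw^T(s,Tz)$, and interpolate linearly in time. By (4) and translation invariance, $u_T$ is $\Lambda$-Lipschitz in $t$ and in $z$. By the Arzelà–Ascoli theorem, every subsequence has a locally uniformly convergent subsequence. All limits obtained in this way agree at $t=0$.

**Lemma 5.** *Every such limit $u$ is a subsolution and a supersolution.*

*Proof.* Assume (7) on a closed ball $U\subset\{t>0\}$ with center $X_0$ and radius $\rho$. Put $a=\partial_t\varphi(X_0)$ and $\theta=\nabla\varphi(X_0)$.

Fix $\lambda\in(0,1]$, and take $r^T$ and $r$ from Lemma 4. Then $\|r-c\|\le C_0:=2\|c\|+b|\theta|$. Choose $K$ with $K\rho^2>2C_0$, and put

$$
\tilde\varphi(X)=\varphi(X)+K|X-X_0|^2.
$$

Neither $K$ nor $\tilde\varphi$ depends on $\lambda$.

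Along the subsequence defining $u$, maximize

$$
u_T(X,s)-r^T_s-\tilde\varphi(X)
$$

over all states $s$ and all $X\in U$ with time coordinate in $\frac1T\mathbb Z$. After passing to a further subsequence, the maximizers are $(X_T,s_1)$, with $s_1$ fixed and $X_T\to X_1$. The pair $(X_1,s_1)$ maximizes $u-r-\tilde\varphi$ on $U\times\Omega$.

Let $\delta=|X_1-X_0|$. Comparing with $(X_0,s_0)$ and using (7), we obtain

$$
(r-c)_{s_0}\ge(r-c)_{s_1}+K\delta^2. \tag{8}
$$

In particular, $K\delta^2\le2C_0$, so $X_1$ is interior to $U$.

Write $X_T=((n+1)/T,z_T)$ and $w=\mathcal B^nw^T$. For large $T$, all points $X_T+(-1,\ell)/T$ with $|\ell|\le b$ take part in the maximization. Hence, for all $s'$ and $|\ell|\le b$,

$$
\begin{aligned}
w(s',Tz_T+\ell)-\mathcal Bw(s_1,Tz_T)
&\le Tr^T_{s'}-Tr^T_{s_1}+T\big[\tilde\varphi(X_T+(-1,\ell)/T)-\tilde\varphi(X_T)\big]\\
&\le Tr^T_{s'}-Tr^T_{s_1}-a+\theta\cdot\ell+C_1\delta+o(1).
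\end{aligned}
$$

The error term is uniform in $\ell$. The constant $C_1$ depends only on $b$ and the second derivatives of $\tilde\varphi$ on $U$.

Regard both sides as functions of $(s',\ell)$, and apply $\mathcal B$ at $(s_1,0)$. This gives

$$
0\le\Psi_\theta(Tr^T)_{s_1}-Tr^T_{s_1}-a+C_1\delta+o(1).
$$

By (5), it follows that $(r-c)_{s_1}/\lambda\ge a-C_1\delta$. Inequality (8) transfers this estimate to the state $s_0$:

$$
\frac{(r-c)_{s_0}}\lambda\ge a-C_1\delta+\frac{K\delta^2}\lambda\ge a-\frac{C_1^2\lambda}{4K}.
$$

Letting $\lambda\downarrow0$ yields $\mathcal H_{s_0}(\theta,c)\ge a$.

For the supersolution property, use minimizers and $\tilde\varphi=\varphi-K|X-X_0|^2$. The same steps give $(r-c)_{s_0}\le(r-c)_{s_1}-K\delta^2$ and $(r-c)_{s_1}/\lambda\le a+C_1\delta$. Thus $(r-c)_{s_0}/\lambda\le a+C_1^2\lambda/(4K)$, as required. ∎

**Lemma 6.** *If $u$ is a subsolution, $v$ is a supersolution, and $u\le v$ at $t=0$, then $u\le v$ everywhere.*

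*Proof.* Let $\Lambda$ be a common Lipschitz constant. For $X=(t,z)$ and $Y=(t',z')$,

$$
u(X,s)-v(Y,s)\le2\Lambda\min(t,t')+\Lambda|X-Y|.
$$

Suppose that $u>v$ somewhere, and put

$$
W(X,Y)=\frac{|X-Y|^2}{2\varepsilon}+\kappa\Big(e^t+\frac{\sqrt{1+|z|^2}}{2b}\Big).
$$

For a sufficiently small fixed $\kappa>0$, the supremum of $u(X,s)-v(Y,s)-W(X,Y)$ has a positive lower bound independent of $\varepsilon$. By the first display, the supremum is attained, say at $(X_0,Y_0,s_0)$. If either time coordinate vanished, the supremum would be at most $\Lambda^2\varepsilon/2$. Fix $\varepsilon$ small enough to exclude this.

Let $\mu=u(X_0,s_0)-v(Y_0,s_0)$, which is the maximum of $u(X_0,s)-v(Y_0,s)$ over $s$. Define

$$
c_s=\tfrac12\big(u(X_0,s)+v(Y_0,s)+\mu\big),
$$

$$
\varphi(X)=W(X,Y_0)-W(X_0,Y_0),\qquad \psi(Y)=W(X_0,Y_0)-W(X_0,Y).
$$

We claim that, for every state $s$, for $X$ near $X_0$ and for $Y$ near $Y_0$,

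$$
u(X,s)\le c_s+\varphi(X),\qquad v(Y,s)+\mu\ge c_s+\psi(Y).
$$

If $s$ attains $\mu$, then $c_s=u(X_0,s)=v(Y_0,s)+\mu$, and both inequalities follow from maximality. Otherwise $u(X_0,s)<c_s<v(Y_0,s)+\mu$, and both follow from continuity. For $s=s_0$, equality holds at $X_0$ and at $Y_0$.

Write $(a,\theta)=(X_0-Y_0)/\varepsilon$. This is the derivative of $\psi$ at $Y_0$. Also $\partial_t\varphi(X_0)\ge a+\kappa$ and $|\nabla\varphi(X_0)-\theta|\le\kappa/(2b)$. Since $v+\mu$ is a supersolution, (6) gives

$$
a+\kappa\le\mathcal H_{s_0}(\nabla\varphi(X_0),c)\le\mathcal H_{s_0}(\theta,c)+\frac\kappa2\le a+\frac\kappa2.
$$

This is a contradiction. ∎

**Proof of Theorem 1.** By Lemmas 5 and 6, all subsequential limits of $u_T$ coincide. So $u_T$ converges locally uniformly. Together with (4), this shows:

> If $(w^T)$ is admissible and $n_T/T$ has a finite limit, then $(\mathcal B^{n_T}w^T)$ is admissible.

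*(a)* Both normalized values are $1$-Lipschitz in $G$ for the uniform norm. It therefore suffices to treat a dense class of functions $G$. By polygonal interpolation and uniform continuity, we may assume that

$$
G(Z)=g\big(Z(\tfrac1k)-Z(0),\dots,Z(1)-Z(\tfrac{k-1}k)\big),
$$

where $g:\mathbb R^{dk}\to\mathbb R$ is Lipschitz.

Put $n_l=\lfloor lT/k\rfloor$. Replacing the $l$-th increment of $Z^T$ by $(S_{n_l}-S_{n_{l-1}})/T$, for each $l$, changes $G(Z^T)$ by $O(1/T)$. Let $\mathcal B_l$ be the operator of the same game with the loss placed in the $l$-th block of $\mathbb R^{dk}$. By backward induction, the normalized value is

$$
\frac1T\big(\mathcal B_1^{\,n_1}\mathcal B_2^{\,n_2-n_1}\cdots\mathcal B_k^{\,n_k-n_{k-1}}w^T\big)(s,0)+O(1/T),\qquad w^T(s,z)=Tg(z/T).
$$

The sequence $(w^T)$ is admissible, since $g$ is Lipschitz and independent of the state. For any $\Lambda$-Lipschitz $w$, we have $|\mathcal B_lw-\mathcal B_{l'}w|\le2\Lambda b$. Hence admissibility does not depend on $l$. Applying the statement above $k$ times proves convergence.

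*(b)* Let $x<x'$. Choose a continuous $\zeta$ with $\mathbf 1_{[x',\infty)}\le\zeta\le\mathbf 1_{[x,\infty)}$. Part (a), applied to $\zeta(G)$, gives

$$
\limsup_T P_T(x')\le\liminf_T P_T(x).
$$

For $K>0$ we also have

$$
\mathbf 1\{G\ge x'\}\le e^{-TK(1-\zeta(G))}\le\mathbf 1\{G\ge x\}+e^{-TK}.
$$

Apply (a) to $-K(1-\zeta(G))$ and let $K\to\infty$. This gives

$$
\limsup_T\tfrac1T\log P_T(x')\le\liminf_T\tfrac1T\log P_T(x).
$$

Both upper limits are monotone in the threshold, so they are continuous outside a countable set. At every other $x$, letting $x'\downarrow x$ proves convergence. ∎

## Appendix B: Proof of Theorem 2

We use the logarithmic versions of $\mathcal B$ and $\Psi_\theta$. Fix $\theta\in\Theta$ and $\varepsilon>0$, and write $H=H(\theta)$. By (1) and the assumption, there is an $n\ge 1$ with $\|\Psi_\theta^n(0)-nH\|\le n\varepsilon$.

Following a standard construction (see [21]), define coordinatewise

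$$
y^+=\min_{0\le k<n}\big(\Psi_\theta^k(0)-k(H+\varepsilon)\big),\qquad 
y^-=\max_{0\le k<n}\big(\Psi_\theta^k(0)-k(H-\varepsilon)\big).
$$

Monotonicity and the choice of $n$ give

$$
\Psi_\theta(y^+)\le y^++H+\varepsilon,\qquad\Psi_\theta(y^-)\ge y^-+H-\varepsilon.
$$

*Upper bound.* In state $s$, let the defender play optimally in the matrix game defining $\Psi_\theta(y^+)_s$. Against any attacker, $\exp(\theta\cdot S_k+y^+_{s_k}-k(H+\varepsilon))$ is then a supermartingale. Markov's inequality gives

$$
\Pr(S_T/T\in D)\le e^{2\|y^+\|}e^{-T(m(\theta)-H-\varepsilon)}.
$$

This proves the upper bound and the claim about stationary defenses.

*Lower bound.* We first show that

$$
\mathcal H_s(\theta,c)\ge H(\theta)\qquad\text{if }\theta\in\Theta\text{ and }c_s=\min_{s'}c_{s'}.
$$

Let $s_1$ be a smallest coordinate of $Tr^T-y^-$. At $s_1$, the left side of (5) is at least $H-\varepsilon$. Therefore

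$$
r^T_s\ge r^T_{s_1}-\frac{2\|y^-\|}T\ge c_s+\lambda(H-\varepsilon)-\frac{2\|y^-\|}T.
$$

Letting $T\to\infty$, and then $\varepsilon\downarrow0$, proves the claim.

We may assume $I(D)<\infty$. Choose $K$ with $K\delta>I(D)$, and define

$$
h(t,z)=\inf_{\theta\in\Theta,\ |\theta|\le K}\big(\theta\cdot z-m(\theta)+tH(\theta)\big).
$$

Convex duality gives $h(0,z)=-K\operatorname{dist}(z,D)$. Since $|H(\theta)|\le b|\theta|$, the function $h$ is finite and Lipschitz. It is concave, and $K$-Lipschitz in $z$.

We check that $h$, taken to be the same in all states, is a subsolution. Suppose that (7) holds at $X_0=(t_0,z_0)$. Then $c_{s_0}=\min_sc_s$. By concavity, the derivative $(a,\theta)$ of $\varphi$ at $X_0$ is a supergradient of $h$. Thus $|\theta|\le K$, and for all $y\in D$,

$$
0=h(0,y)\le h(X_0)-at_0+\theta\cdot(y-z_0).
$$

It follows that $\theta\in\Theta$ and

$$
at_0\le h(X_0)+m(\theta)-\theta\cdot z_0\le t_0H(\theta).
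$$

Hence $a\le H(\theta)\le\mathcal H_{s_0}(\theta,c)$, as required.

Now apply Lemmas 5 and 6 to the admissible sequence $w^T(s,z)=Th(0,z/T)$. They give

$$
\lim_{T\to\infty}\frac1T\log\operatorname{Val}_s\big[e^{-TK\operatorname{dist}(S_T/T,D)}\big]\ge h(1,0)\ge-I(D).
$$

The payoff here is at most $\mathbf 1\{\operatorname{dist}(S_T/T,D)\le\delta\}+e^{-TK\delta}$. Since $K\delta>I(D)$, the lower bound follows.

*Thresholds.* For $d=1$, use $D=[x,\infty)$ in the upper bound and $D=[x+\delta,\infty)$ in the lower bound. The function $I$ is convex and nondecreasing. It is therefore continuous below $x^*=\sup\{x:I(x)<\infty\}$ and infinite above it. Letting $\delta\downarrow0$ proves (2) for $x\ne x^*$. ∎

## Appendix C: Proof of Theorem 3

Put $V_T(z)=\operatorname{Val}[\mathbf 1\{S_T\ge z\}]$. Then $V_{T+1}=\mathcal RV_T$, where

$$
\mathcal Rf(z)=\operatorname{val}\big(\mathbb Ef(z-L_{ij})\big)_{i,j}.
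$$

The operator $\mathcal R$ is monotone and positively homogeneous. We construct upper and lower barriers that satisfy the corresponding inequalities up to summable relative errors.

*Step 1: the rate function near $x$.* Fix $x'\in(x,x_{\max})$. A uniformly random attack causes a loss of at least $x'$ with probability at least some $\pi>0$, whatever the defender does. Thus

$$
H(\theta)\ge\theta x'+\log\pi\qquad(\theta\ge0). \tag{9}
$$

For $\xi$ near $x$, the maximizers of $\theta\xi-H(\theta)$ therefore stay bounded. By regularity, they tend to $\theta_0$ as $\xi\to x$. Since $H''(\theta_0)>0$, the function $I$ is smooth near $x$, with

$$
H'(I'(\xi))=\xi,\qquad I'(x)=\theta_0>0,\qquad I''(x)=1/H''(\theta_0).
$$

Below, $\rho>0$ is small enough that $x+2\rho<x'$ and that $I$ is smooth on a neighborhood of $[x-2\rho,x+2\rho]$. We shrink $\rho$ further as needed.

*Step 2: one round.* For a function $J$, define

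$$
f_T(z)=T^{-\alpha}e^{-TJ(z/T)},\qquad 
\Delta_T(\xi)=\log\frac{\mathcal Rf_T((T+1)\xi)}{f_{T+1}((T+1)\xi)},
$$

$$
\Delta(\xi)=J(\xi)-\xi J'(\xi)+H(J'(\xi)).
$$

Let $\xi$ range over a compact interval near which $J$ is smooth. Put $z=(T+1)\xi$, so that $(z-\ell)/T=\xi-(\ell-\xi)/T$. Taylor's formula gives, uniformly in $\xi$ and $|\ell|\le b$,

$$
\log\frac{f_T(z-\ell)}{f_{T+1}(z)}=J(\xi)+J'(\xi)(\ell-\xi)+\frac{\alpha-\frac12J''(\xi)(\ell-\xi)^2}{T}+O(T^{-2}).
$$

Monotonicity and homogeneity of the value imply

$$
\Delta_T(\xi)=\Delta(\xi)+O(1/T). \tag{10}
$$

Near $x$ we need one more term. For $\theta$ near $\theta_0$ and a small bounded Borel function $\eta$, Fact B gives, uniformly,

$$
\log\operatorname{val}\big(\mathbb Ee^{\theta L_{ij}+\eta(L_{ij})}\big)=H(\theta)+\int\eta\,dQ_\theta+O(\|\eta\|^2).
$$

Suppose that $J(\xi)=I(\xi)\pm(\xi-x)^4$ for $|\xi-x|\le\rho$. For small $\rho$, the last formula applies there with $\theta=J'(\xi)$. It yields

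$$
\Delta_T(\xi)=\Delta(\xi)+\frac{\beta(\xi)}T+O(T^{-2}),\qquad
\beta(\xi)=\alpha-\frac{J''(\xi)}2\int(\ell-\xi)^2\,Q_{J'(\xi)}(d\ell).
$$

The function $\beta$ is smooth. Since $Q_{\theta_0}$ has mean $x$, the definition of $\alpha$ gives $\beta(x)=0$. Thus $\beta(\xi)=O(|\xi-x|)$. By Young's inequality, there is a constant $A$ with

$$
|\Delta_T(\xi)-\Delta(\xi)|\le\tfrac12(\xi-x)^4+AT^{-4/3}\qquad(|\xi-x|\le\rho,\ T\text{ large}). \tag{11}
$$

*Step 3: the upper bound.* Take $J(\xi)=I(\xi)-(\xi-x)^4$ for all $\xi$.

For $\xi$ near $x$, the function $\theta\mapsto\theta\xi-H(\theta)$ has a critical point at $I'(\xi)$, with value $I(\xi)$. Since $J'(\xi)-I'(\xi)=O(|\xi-x|^3)$,

$$
\Delta(\xi)=-(\xi-x)^4+O\big((\xi-x)^6\big).
$$

For small $\rho$, inequality (11) now gives $\Delta_T(\xi)\le AT^{-4/3}$ on $|\xi-x|\le\rho$.

By (3), $V_T(T\xi)\le e^{-TI(\xi)}$ for all $\xi$. Choose $T_0$ so large that the preceding estimates hold and $e^{T\rho^4}\ge T^\alpha$ for $T\ge T_0$. Then $V_T(T\xi)\le f_T(T\xi)$ for $|\xi-x|>\rho$ and $T\ge T_0$. Also $V_{T_0}\le T_0^\alpha f_{T_0}$ everywhere.

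Induction on $T$, using the recursion for $|\xi-x|\le\rho$, gives

$$
V_T\le T_0^\alpha\exp\Big(A\sum_{n=T_0}^{T-1}n^{-4/3}\Big)f_T.
$$

The series converges. Evaluating at $z=Tx$ proves the upper bound.

*Step 4: the lower bound.* Choose a nondecreasing function $J$, smooth on $(-\infty,x+2\rho]$ and equal to $+\infty$ beyond, such that:

- $J(\xi)=I(\xi)+(\xi-x)^4$ for $|\xi-x|\le\rho$;
- $J(\xi)\ge I(\xi)+\rho^4/2$ for $|\xi-x|>\rho$;
- $J(\xi)\ge\log(1/\pi)$ for $\xi\ge x+3\rho/2$.

Such a function exists. The prescribed middle piece has positive derivative for small $\rho$. To its left, extend it smoothly and monotonically with a total drop of at most $\rho^4/2$; this suffices because $I$ is nondecreasing. To its right, add a sufficiently large smooth nondecreasing step to $I(\xi)+(\xi-x)^4$.

Since $I\ge0$ and $\alpha\ge0$, we have $0\le f_T\le1$. Since $J'\ge0$, the definition of $I$ gives $\Delta\ge J-I$ wherever $J$ is finite.

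We claim that, for all $T$ at least some $T_0$ and all $z=(T+1)\xi$ with $\xi\ge-b$,

$$
\mathcal Rf_T(z)\ge e^{-AT^{-4/3}}f_{T+1}(z).
$$

There are four cases.

1. If $|\xi-x|\le\rho$, use $\Delta(\xi)\ge(\xi-x)^4$ and (11).
2. For the remaining $\xi\in[-b,x+3\rho/2]$, use $\Delta(\xi)\ge\rho^4/2$ and (10).
3. Let $x+3\rho/2<\xi\le x+2\rho$. Then $(z-x')/T\le\xi$. Since $f_T$ is nonnegative and nonincreasing, the uniformly random attack gives
$$
\mathcal Rf_T(z)\ge\pi f_T(z-x')\ge\pi e^{J(\xi)}f_{T+1}(z)\ge f_{T+1}(z).
$$
4. If $\xi>x+2\rho$, then $f_{T+1}(z)=0$.

For $\xi<-b$, we simply have $V_{T+1}(z)=1\ge f_{T+1}(z)$.

Repeating the uniformly random attack gives $V_{T_0}(z)\ge\pi^{T_0}$ for $z\le T_0x'$. As $f_{T_0}$ vanishes for larger $z$, we have $V_{T_0}\ge\pi^{T_0}f_{T_0}$ everywhere. Induction now yields

$$
V_T\ge\pi^{T_0}\exp\Big(-A\sum_{n=T_0}^{T-1}n^{-4/3}\Big)f_T.
$$

Evaluating at $z=Tx$ completes the proof. ∎

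## References

1. S. Rass, S. König, S. Schauer. Defending against advanced persistent threats using game-theory. *PLoS ONE* 12 (2017), e0168675. Corrected version: arXiv:2205.00956.
2. V. Bürgin, J. Epperlein, F. Wirth. Remarks on the tail order on moment sequences. arXiv:2104.10572.
3. S. Rass, S. König, S. Schauer, V. Bürgin, J. Epperlein, F. Wirth. On game theory using stochastic tail orders. arXiv:2108.00680.
4. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39 (1953).
5. T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1 (1976).
6. J. Bolte, S. Gaubert, G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.* 40 (2015).
7. G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.* 3 (2013).
8. B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Ann. Probab.* 44 (2016).
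9. N. Vieille. Weak approachability. *Math. Oper. Res.* 17 (1992).
10. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
11. R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960).
12. H. Pham. A large deviations approach to optimal long term investment. *Finance Stoch.* 7 (2003).
13. S. N. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26 (2016).
14. M. G. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.* 277 (1983).
15. G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4 (1991).
16. L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111 (1989).
17. J. Feng, T. G. Kurtz. *Large Deviations for Stochastic Processes.* AMS, 2006.
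18. M. Bardi, L. C. Evans. On Hopf's formulas for solutions of Hamilton–Jacobi equations. *Nonlinear Anal.* 8 (1984).
19. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996). See also L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998, Chapter 3.
20. L. S. Shapley, R. N. Snow, Basic solutions of discrete games; and H. F. Bohnenblust, S. Karlin, L. S. Shapley, Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, Princeton University Press, 1950.
21. S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356 (2004).
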